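# Radial Tail Repair with Wrong Directions: Sharp Limits on Tail Coverage in a Random Frame

Claude

*Autonomous unpublished manuscript*

## Abstract

Radial Tail Repair corrects the radii of generated extremes and keeps their directions. Its existing guarantee recovers the target tail when the generator already has the right spectral measure. We determine what the population correction achieves without this assumption, measuring the mean tail-coverage error (TCE) in a uniformly random orthonormal frame. The target radius is continuous and unbounded throughout.

Coordinate TCE is bounded over all angular laws, dimensions and tail levels if and only if the radial tail has dominated variation. It is then $O(m^{-1/2})$ at small levels when real and generated extreme directions have effective rank at least $m$, and this order is optimal. For regularly varying laws of fixed index $\alpha$, the worst limiting maximum-event TCE is $(1+o(1))\,\alpha/\log_2 d$ as the dimension $d$ grows. When all radii are matched and the local tail index increases to infinity, worst-case coverage has a sharp critical level, equal to $m^{-(1+2/\beta)}$ for a Weibull radius of shape $\beta$. We also bound the rank of centered Lipschitz images of a Gaussian, with an example matching the dependence on the tail level.

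## 1 Introduction

Generative models are increasingly asked to supply the rare scenarios on which risk assessments depend. Lipschitz transformations of Gaussian noise have light tails (Tam and Dunson, 2025), so their extremes often need correction. Cherkaoui, Halconruy and Ocello (2026a) propose *Radial Tail Repair* (RTR), which moves generated extremes along their rays until the radial tail matches the target.

Their MRV repair proposition assumes that the target $P$ and the generator $Q$ are multivariate regularly varying (MRV). The repaired law then has the tail index of $P$ and the spectral measure $H_Q$. The limiting tail is therefore recovered when $H_Q=H_P$.

That equality is a strong requirement. Their multivariate experiments have dimension 150, with few extreme observations from which to learn a law on the sphere. The reported gains in tail coverage are nevertheless large. This leads to the question:

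> *How much tail coverage can a correct radius provide when the directions are wrong?*

We answer it for their coordinate and maximum-event metrics, evaluated in a random frame. An exceedance along a random direction has two possible causes: a large radius, or an unusual alignment of the sample with that direction. Under a heavy radial tail the first cause dominates at every level, so even mutually singular angular laws can have nearly the same coverage. Under a lighter tail the second cause eventually matters. An example supported on $m$ orthogonal lines shows that radial matching stops being sufficient when the local tail index reaches $2\log m$.

## 2 Related Work

On *heavy-tailed generation*, Lafon et al. (2023) identify restrictions on the angular measures of ReLU generators. Cherkaoui et al. (2026b) weigh heavy-tailed initialization against training error, and Hammani and Boyer (2026) study the tails of stable score-based samplers. Cherkaoui et al. (2026a) observe empirically that good TCE need not reflect learned structure. Our bounds quantify one mechanism for this. Their angular parameter comes from the tail dependence matrix of Cooley and Thibaud (2019).

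The closest mathematical work concerns *typical projections*. Most projections of a sufficiently spread high-dimensional law are close to a Gaussian mixture determined by its radius (Sudakov, 1978; Diaconis and Freedman, 1984; von Weizsäcker, 1997). Quantitative versions (Meckes, 2012; Bobkov et al., 2023) control additive errors, which give no relative accuracy for probabilities smaller than the error. Sodin (2007) obtains tail-sensitive Gaussian approximations under concentration assumptions. We bound relative errors for arbitrary continuous unbounded radii, allow dependence between radius and direction, and identify the levels at which such bounds are possible. The comparison of two independent copies comes from this literature, and Meckes also uses a law on the coordinate axes as an extremal example.

In the MRV limit, our question concerns fluctuations of $L_\alpha$ norms of a Gaussian vector, studied for isotropic measures by Paouris and Valettas (2018). The value $2\log m$ is the known transition for sums of powers of $m$ independent Gaussians (Ben Arous et al., 2005; Lytova and Tikhomirov, 2019). We show that it governs the worst case over all radius-dependent angular laws of effective rank at least $m$.

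## 3 Methodology

### 3.1 Repair: matched pairs

Let $X\sim P$ take values in $\mathbb R^d$. Its radius $R=\|X\|$ has a continuous, positive survival function $S$ with $S(0)=1$. Let $X_Q\sim Q$ have an atomless radius with survival function $S_Q$.

Given an onset $u_0\ge0$ with $S_Q(u_0)>0$, the population repair replaces each radius $r>u_0$ by $T_R(r)=S^{-1}(S_Q(r))$ and keeps the direction. Call the result $Y$, and put $u=\max\{u_0,T_R(u_0)\}$. For $r\ge u$,
$$
\{\|Y\|>r\}=\{S_Q(\|X_Q\|)<S(r)\},\qquad \mathbb P(\|Y\|>r)=S(r). \tag{1}
$$
Any pair $(X,Y)$ satisfying the second identity for $r\geq u$ is called *matched above $u$*. We write $\pi_0=S(u)$.

### 3.2 Metrics: tail coverage in a random frame

For $v\ne0$ and $W\in\{X,Y\}$, define
$$
F_v^W(t)=\mathbb P(|\langle v,W\rangle|>t),\qquad t_v(p)=\inf\{t:F_v^X(t)\le p\},\qquad 
\ell_v(p)=\log\frac{F_v^Y(t_v(p))}{p}.
$$
The population coordinate TCE in a frame $(v_j)$ is $d^{-1}\sum_j|\ell_{v_j}(p)|$. We omit the numerical regularizer of Cherkaoui et al. (2026a).

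No general bound is possible in a prescribed frame, as $X=Re_1$ and $Y=Re_2$ show. We therefore average over the rows of a Haar orthogonal matrix $O$. Since $\ell_v$ is unchanged by rescaling $v$, this average is exactly
$$
\mathcal E(p)=\mathbb E|\ell_G(p)|,\qquad G\sim N(0,I_d).
$$
The maximum-event error $\mathcal E_{\max}(p)$ is defined in the same way, with $\|OW\|_\infty$ in place of $|\langle v,W\rangle|$ and the expectation taken over $O$.

### 3.3 Tail rank

Write $\Theta_W=W/\|W\|$ and
$$
\Sigma_W(r)=\mathbb E[\Theta_W\Theta_W^\top\mid\|W\|>r].
$$
The *tail rank* of $W$ at $r$ is $\|\Sigma_W(r)\|_F^{-2}\in[1,d]$. Its reciprocal is the mean squared cosine between two independent extremes.

A pair matched above $u$ has *rank at least $m$ down to level $p_0$* if both tail ranks are at least $m$ whenever $r\ge u$ and $S(r)\ge p_0$. This condition never compares the directions of $X$ with those of $Y$. Every pair satisfies it with $m=1$.

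## 4 Theoretical results

Proofs are deferred to Appendix B.

### 4.1 Heavy tails: coverage at every level

We use the following condition on the target radius.

**(V)** There are $A\ge1$ and $\alpha>0$ such that $S(r)\le A\lambda^\alpha S(\lambda r)$ for all $r>0$ and $\lambda\ge1$.

This is dominated variation, equivalently $\sup_r S(r)/S(2r)<\infty$. It covers every regularly varying tail, including the Hall class used to analyze RTR.

**Theorem 1 (Coverage without angular agreement).**

(i) *Assume (V). For every $d$, $m\ge1$ and $p\in(0,1)$, every pair matched above $u$ with rank at least $m$ down to level $p/\sqrt m$ satisfies*
$$
\mathcal E(p)\le C\Big(m^{-1/2}+\exp(-c\,p^{-2/\alpha})\Big).
$$
*The constants $C,c>0$ depend only on $\alpha,A,\pi_0$. In particular, $\mathcal E(p)\le2C$ without any assumption on the directions.*

(ii) *If (V) fails, some pair in $\mathbb R^2$ matched above $0$ has $\sup_p\mathcal E(p)=\infty$.*

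The exponential term accounts for the unrepaired bulk. Neither MRV nor radial–angular independence is required.

### 4.2 Regular variation: sharp bounds

Now suppose that a matched pair is MRV with index $\alpha$ and spectral measures $H_P,H_Q$, as in the conclusion of the MRV repair proposition. For $D\in\{P,Q\}$, put $\Sigma_D=\int\theta\theta^\top H_D(d\theta)$.

**Theorem 2 (Error left by the repair).** *For such a pair, the limits $\mathcal E(0+)$ and $\mathcal E_{\max}(0+)$ exist.*

(i) *With positive constants depending only on $\alpha$,*
$$
c_\alpha\frac{\|\Sigma_P-\Sigma_Q\|_F^2}{\|\Sigma_P\|_F+\|\Sigma_Q\|_F}
\le\mathcal E(0+)\le C_\alpha\big(\|\Sigma_P\|_F+\|\Sigma_Q\|_F\big).
$$

(ii) *For fixed $\alpha$, as $d\to\infty$,*
$$
\sup_{H_P,H_Q}\mathcal E_{\max}(0+)=(1+o(1))\frac{\alpha}{\log_2d}.
$$
*Two orthogonal point masses attain this value asymptotically.*

Three consequences follow.

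1. *The rate in Theorem 1 is optimal.* Uniform measures on two disjoint sets of $m$ axes give an error of order $m^{-1/2}$.
2. *Loss of rank determines the error.* If the limiting target rank is at least four times the limiting generated rank $m_Q$, both sides of (i) have order $m_Q^{-1/2}$.
3. *Maximum-event coverage is automatic in a high-dimensional random frame.* The limiting error vanishes as $d\to\infty$, even if all generated extremes lie on one ray.

### 4.3 General radial laws: the critical level

Let $g\sim N(0,1)$ be independent of $R$, and set
$$
\Psi(a)=\mathbb P(|g|>a),\qquad \bar F(t)=\mathbb P(R|g|>t).
$$
For an integer $m\ge1$, define the worst truncated error down to level $p$ by
$$
\mathcal W_m(p)=\sup\ \mathbb E\min\{1,|\ell_G(p')|\}.
$$
The supremum covers all $p'\in[p,1)$, all dimensions, and all pairs with radial survival function $S$ that are matched above $0$ and have rank at least $m$ at every level.

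This error is controlled by a one-dimensional quantity:
$$
\omega_m(p)=\sup\left\{\frac{\mathbb P(|g|>a\mid R|g|>t)}{\sqrt{m\Psi(a)}}:\ a\ge0,\ \Psi(a)\ge\frac1m,\ t>0,\ \bar F(t)\ge p\right\}.
$$
The numerator is the share of exceedances that involve an alignment larger than $a$. We always have $m^{-1/2}\le\omega_m(p)\le1$.

**Theorem 3 (Worst case for a given radial law).** *There is a universal constant $C$ such that, for every $S$ as in Section 3.1, every integer $m\geq 1$ and every $p\in(0,1)$, the quantity $\omega=\omega_m(p)$ satisfies*
$$
\tfrac3{20}\big(\omega-m^{-1/2}\big)\le\mathcal W_m(p)\le C\omega\log^2(e/\omega).
$$
*Consequently, as $m\to\infty$, with $S$ and $p$ allowed to vary, $\mathcal W_m(p)\to0$ if and only if $\omega_m(p)\to0$.*

**Corollary 4 (Sharp critical level).** *Fix $S$, continuously differentiable on $(0,\infty)$, whose local index $\alpha(r)=-rS'(r)/S(r)$ is nondecreasing and unbounded. For $\tau>0$, let $r_\tau$ be the smallest solution of $\alpha(r)=2\tau\log m$, and put $p_\tau=m^{-\tau}S(r_\tau)$. As $m\to\infty$,*
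$$
\mathcal W_m(p_\tau)\longrightarrow
\begin{cases}0,&\tau<1,\\ 1,&\tau>1.\end{cases}
$$

### 4.4 Gaussian latent generators

The concentration that gives a generator light tails also keeps its extreme directions spread out over a long range of levels.

**Theorem 5 (Lipschitz generators).** *Let $X_Q=\Phi(\zeta)$, where $\zeta$ is a standard Gaussian vector and $\Phi$ is $L$-Lipschitz. Assume that $\|\mathbb EX_Q\|\le L$, and that $\|X_Q\|$ is atomless with median $L\sqrt N$, where $N\ge1$.*

(i) *If the target satisfies (V) and has tail rank at least $m$ at every $r\ge u$, the population repair satisfies*
$$
\mathcal E(p)\le C\left(m^{-1/2}+N^{-1/2}+\frac{\log(1/p)}N+\exp(-c\,p^{-2/\alpha})\right),
$$
*with constants depending only on $\alpha,A,\pi_0$.*

(ii) *Let the target be rotation invariant with a Pareto$(\alpha)$ radius. For every $d\ge d_0(\alpha)$ and $p\le e^{-\sqrt d}$, there is such a generator with $N\asymp d$ whose repair with onset $0$ satisfies*
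$$
\mathcal E(p)\ge c_\alpha\min\{1,\log(1/p)/d\}.
$$

## 5 Examples

**Radial families.** The table gives the level down to which full radial matching guarantees vanishing truncated error as the rank $m$ grows.

| Target radius | Critical level |
|---|---|
| Weibull, $S(r)=e^{-r^\beta}$ | $m^{-(1+2/\beta)}$ |
| Exponential | $m^{-3}$ |
| Lognormal, $\log R\sim N(0,s^2)$ | $\exp\{-(2+o(1))s^2\log^2m\}$ |
| Any fixed law satisfying (V) | None: every level is covered |

The first three rows follow from Corollary 4. The local index is $\beta r^\beta$ in the Weibull case. In the lognormal case it is increasing and asymptotic to $s^{-2}\log r$. For the last row, (3) and (6) below give $\omega_m(p)\le Cm^{-1/2}$ for all $p$.

**The isotropic benchmark.** The isotropic stable target of Cherkaoui et al. (2026a) is rotation invariant. Rotating the frame is then equivalent to rotating the generator, so our bounds also give examples in the original coordinates. For each $m\le d$, some generator supported on $m$ lines has limiting coordinate TCE $O(m^{-1/2})$ after repair. Some generator supported on one line has limiting maximum-event TCE $O(1/\log d)$. Both have spectral measures singular to that of the target.

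## 6 Discussion

**Coverage does not certify dependence.** Under the conditions of Theorems 1 and 2, small errors follow from the radius alone or from the radius and the rank. Evaluating extremal dependence requires directions chosen for the application or adapted to the data.

**Scope of the bounds.** Our results concern the population map and do not include the error of fitting it. They average over frames and do not guarantee coverage of a prescribed coordinate. Theorem 5 is informative when the generator's radius is large relative to its Lipschitz constant. Otherwise, Theorem 1 should be used with the tail rank itself. Theorem 3 leaves a logarithmic factor and an additive $m^{-1/2}$ between its bounds, neither of which affects the critical level.

## 7 Conclusion

For coverage in a random frame, the condition $H_Q=H_P$ can be replaced by a large rank for each angular law separately. Under dominated variation, the resulting guarantee extends to arbitrarily small levels at the optimal rate $m^{-1/2}$. When the local tail index increases to infinity, it ends where that index reaches $2\log m$.

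# Supplementary Materials

## A Notation

| Symbol | Meaning |
|---|---|
| $S_W$ | Radial survival function of $W$ |
| $q_t(r)$ | $\Psi(t/r)$, with $q_t(0)=0$ |
| $Z^W(t)$ | $F_G^W(t)/\bar F(t)$, a function of $G$ |
| $g_1,g_2,\dots$ | Coordinates of $G$ |

The function $\bar F(t)=\mathbb Eq_t(R)=\mathbb ES(t/|g|)$ is continuous and strictly decreasing from $1$ to $0$. Constants $C,c$ may change from line to line.

## B Theoretical analysis

### B.1 Background

Let $g,g'$ be jointly Gaussian standard variables with correlation $\rho$, and let $f,f'$ be even and square integrable. Mehler's formula gives
$$
\operatorname{Cov}(f(g),f'(g'))=\sum_{k\ge1}\rho^{2k}f_{2k}f'_{2k}
$$
in terms of their Hermite coefficients. Hence
$$
|\operatorname{Cov}(f(g),f'(g'))|\le\rho^2\|f(g)\|_2\|f'(g')\|_2,\qquad \operatorname{Cov}(f(g),f(g'))\ge0. \tag{2}
$$

We also use two standard facts.

- A $K$-Lipschitz real function of a standard Gaussian vector has variance at most $K^2$. Each one-sided deviation of size $y$ from its mean or median has probability at most $e^{-y^2/(2K^2)}$.
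- If a real log-concave variable satisfies $\mathbb P(|\xi|\le a)\ge2/3$, then $\mathbb P(|\xi|>sa)\le2^{-s/2}$ for $s\ge1$ (Borell, 1974). A tight family of such variables therefore has a uniformly bounded exponential moment.

### B.2 Technical lemmas

The first lemma controls a fixed threshold. The second passes to the reference quantile, which depends on $G$.

**Lemma 6 (Mean and variance).** *Fix $t>0$ and $r_0\ge0$. Put*
$$
F=\mathbb P(|\langle G,W\rangle|>t,\ \|W\|>r_0\mid G),\qquad w(r)=\sqrt{q_t(r)}\,\mathbf 1_{r>r_0}.
$$
*For $0<y<1$, write $\{w>y\}=(r_y,\infty)$. Then*
$$
\mathbb EF=\mathbb Ew(\|W\|)^2,\qquad \sqrt{\operatorname{Var}F}\le\int_0^1S_W(r_y)\,\|\Sigma_W(r_y)\|_F\,dy.
$$

*Proof.* The mean follows from Fubini's theorem. Let $W'$ be an independent copy of $W$. Applying (2) to the two exceedance indicators, conditionally on $(W,W')$, gives
$$
\operatorname{Var}F\le\mathbb E\big[w(\|W\|)w(\|W'\|)\langle\Theta_W,\Theta_{W'}\rangle^2\big]
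=\big\|\mathbb E[w(\|W\|)\Theta_W\Theta_W^\top]\big\|_F^2.
$$
The last matrix equals $\int_0^1S_W(r_y)\Sigma_W(r_y)\,dy$. The triangle inequality concludes. ∎

**Lemma 7 (Reference quantiles).** *For $x>0$, define $t_\pm$ by $\bar F(t_\pm)=pe^{\pm x}$. Then*
$$
\mathbb P(|\ell_G(p)|>2x)\le\sum_{W\in\{X,Y\}}\sum_\pm\mathbb P(|\log Z^W(t_\pm)|\ge x),
$$
*where the terms with $t_+$ are omitted if $pe^x\ge1$.*

*Proof.* Outside the events on the right, $F_G^X(t_-)<p<F_G^X(t_+)$. Thus $t_+\le t_G(p)\le t_-$, and
$$
pe^{-2x}\le F_G^Y(t_-)\le F_G^Y(t_G(p))\le F_G^Y(t_+)\le pe^{2x}.
$$
If $pe^x\ge1$, the upper bound $pe^{2x}$ holds automatically. ∎

### B.3 Proof of Theorem 1

Matching gives $\pi_0S\le S_W\le S/\pi_0$ everywhere. Let $\xi$ be independent of $R$, with survival function $\sqrt{\Psi(x)}\le e^{-x^2/4}$. By (V),
$$
\Psi(1)S(t)\le\bar F(t)\le\mathbb E\sqrt{q_t(R)}=\mathbb ES(t/\xi)\le A\,\mathbb E[\max(1,\xi)^\alpha]\,S(t). \tag{3}
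$$

*Large errors.* We have $\mathbb EZ^W(t)\le1/\pi_0$, so Markov's inequality bounds the upper tail of $\log Z^W(t)$.

For the lower tail, fix $\varepsilon\in(0,1]$ and let
$$
B=\mathbb P\big(|\langle G,\Theta_W\rangle|<\varepsilon\ \big|\ \|W\|>t/\varepsilon,\ G\big).
$$
Then $\mathbb EB\le\varepsilon$ and $F_G^W(t)\ge S_W(t/\varepsilon)(1-B)$. With probability at least $1-2\varepsilon$, therefore,
$$
F_G^W(t)\ge\frac{\pi_0\varepsilon^\alpha}{2A}S(t)\ge c\,\varepsilon^\alpha\bar F(t).
$$
The two tail bounds and Lemma 7 yield
$$
\mathbb P(|\ell_G(p)|>2x)\le Ce^{-cx}\qquad(x>0,\ 0<p<1). \tag{4}
$$
Thus $\mathcal E(p)\le C$, which proves (i) for $p$ above any fixed positive constant.

*Small errors.* Let $p$ be sufficiently small, and take $t$ with $p/e\le\bar F(t)\le ep$. By (3), $S(t)\le Cp<\pi_0$, so $t>u$. If $u>0$, condition (V) gives $t/u\ge cp^{-1/\alpha}$. In all cases,
$$
\eta:=\sqrt{q_t(u)}\le Cp\exp(-c\,p^{-2/\alpha}).
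$$
Since $S_W=S$ on $[u,\infty)$, we have $|\mathbb EF_G^W(t)-\bar F(t)|\le\eta^2$.

Apply Lemma 6 with $r_0=0$. Its integrand is at most $1$ for $y<\eta$. For $y\ge\eta$, we have $r_y\ge u$. The integrand is then at most $S(r_y)/\sqrt m$ if $S(r_y)\ge p/\sqrt m$, and at most $p/\sqrt m$ otherwise. Using (3),
$$
\sqrt{\operatorname{Var}F_G^W(t)}\le\eta+\frac{\mathbb E\sqrt{q_t(R)}+p}{\sqrt m}\le\eta+\frac{Cp}{\sqrt m}.
$$
Hence $\|Z^W(t)-1\|_2\le C\delta$, where $\delta=m^{-1/2}+\exp(-cp^{-2/\alpha})$.

For $0<x\le1$, the inequality $|\log z|\ge x$ implies $|z-1|\ge x/2$. Chebyshev's inequality and Lemma 7 give
$$
\mathbb P(|\ell_G(p)|>2x)\le\min\{1,C\delta^2/x^2\}.
$$
For $x>1$, monotonicity and (4) bound this probability by $\min\{C\delta^2,Ce^{-cx}\}\le C\delta e^{-cx/2}$. Integrating over $x$ proves (i).

*Necessity.* Take $X=Re_1$ and $Y=Re_2$, and let $p=S(2r)<1$. Then $t_G(p)\le2r|g_1|$. On the event $|g_2|\ge2|g_1|$, we have $F_G^Y(t_G(p))\ge S(r)$. Therefore
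$$
\mathcal E(p)\ge\mathbb P(|g_2|\ge2|g_1|)\log\frac{S(r)}{S(2r)},
$$
which is unbounded if (V) fails. ∎

### B.4 Proof of Theorem 2

**(i) Coordinate error.** Define
$$
h_D=\frac1{\mathbb E|g|^\alpha}\int|\langle G,\theta\rangle|^\alpha H_D(d\theta),
$$
which is almost surely positive. By MRV, $F_G^X(t)/S(t)$ and $F_G^Y(t)/S(t)$ converge to $h_P\mathbb E|g|^\alpha$ and $h_Q\mathbb E|g|^\alpha$. Thus $\ell_G(p)\to\ell_*:=\log(h_Q/h_P)$ almost surely. Regular variation implies (V), so (4) gives $\mathcal E(0+)=\mathbb E|\ell_*|$.

This limit depends only on $\alpha,H_P,H_Q$. To bound it above, apply Theorem 1 to exact Pareto radii independent of the directions, with $u=0$, and let $p\to0$.

For the lower bound, suppose $B=\Sigma_Q-\Sigma_P\ne0$, and set $\xi=G^\top BG/\|B\|_F$. Since $\operatorname{tr}B=0$, this is a centered Gaussian quadratic form of variance $2$, so $\|\xi\|_8\le C$. Also $\mathbb Eh_D=1$, Jensen's inequality gives $\|h_D\|_4\le C_\alpha$, and (2) gives $\|h_D-1\|_2\le C_\alpha\|\Sigma_D\|_F$.

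The identity $\mathbb E|g|^{\alpha+2}=(\alpha+1)\mathbb E|g|^\alpha$ implies
$$
\mathbb E\big[|\langle G,\theta\rangle|^\alpha G^\top BG\big]=\alpha\,\theta^\top B\theta\ \mathbb E|g|^\alpha.
$$
Hence $\mathbb E[(h_Q-h_P)\xi]=\alpha\|B\|_F$. Since $|h_Q-h_P|\le|\ell_*|(h_P+h_Q)$, the Cauchy–Schwarz and Hölder inequalities give
$$
\begin{aligned}
\alpha^2\|B\|_F^2&\le\mathbb E|\ell_*|\ \mathbb E\big[|h_Q-h_P|(h_P+h_Q)\xi^2\big]\\
&\le C_\alpha\,\mathbb E|\ell_*|\,\big(\|\Sigma_P\|_F+\|\Sigma_Q\|_F\big).
\end{aligned} \tag{5}
$$

**(ii) Maximum-event error.** For $t\ge u$, both maximum-event survival functions lie between $S(\sqrt d\,t)$ and $S(t)$. For fixed $d$, the log error is therefore bounded uniformly in $O$ and small $p$. By MRV and bounded convergence,
$$
\mathcal E_{\max}(0+)=\mathbb E\left|\log\frac{\int\|O\theta\|_\infty^\alpha H_Q(d\theta)}{\int\|O\theta\|_\infty^\alpha H_P(d\theta)}\right|.
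$$

*Normalization.* Define $b$ by $\Psi(b)=1/d$, so that $b^2\sim2\log d$. Set
$$
\Gamma_\theta=b^2\log\frac{\sqrt d\,\|O\theta\|_\infty}{b},\qquad \widetilde\Gamma(G)=b^2\log\frac{\|G\|_\infty}{b}.
$$
By the classical limit for Gaussian maxima, $\widetilde\Gamma(G)$ converges to the Gumbel law $\Lambda(x)=e^{-e^{-x}}$. It is log-concave, because $\log|g|$ is log-concave and maxima of i.i.d. log-concave variables are log-concave.

The variable $b^2\log(\|G\|/\sqrt d)$ is also log-concave and tends to $0$ in probability. Subtracting it from $\widetilde\Gamma(G)$ gives the law of $\Gamma_\theta$. Borell's lemma thus gives $\widetilde\Gamma(G)$ and $\Gamma_\theta$ an exponential moment bounded uniformly in large $d$.

*Reduction to two rays.* Put $\varepsilon=\alpha/b^2$. For any probability measure $H$,
$$
0\le\log\int e^{\varepsilon\Gamma_\theta}dH-\varepsilon\int\Gamma_\theta\,dH\le\int(e^{\varepsilon\Gamma_\theta}-1-\varepsilon\Gamma_\theta)\,dH.
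$$
The right side has mean $O(\varepsilon^2)$, uniformly in $H$. Convexity of the absolute value now gives
$$
\sup_{H_P,H_Q}\mathcal E_{\max}(0+)=\varepsilon\sup_{\theta,\theta'}\mathbb E|\Gamma_\theta-\Gamma_{\theta'}|+O(\varepsilon^2).
$$

*The worst two rays.* Let $\rho=\langle\theta,\theta'\rangle$ and $G_\rho=\rho G+\sqrt{1-\rho^2}\,G'$, where $G'$ is an independent copy of $G$. Gram–Schmidt orthonormalization of $(G,G')$ couples $\sqrt d\,(O\theta,O\theta')$ with $(G,G_\rho)$. The error in the maximum norm is $O_{\mathbb P}(b/\sqrt d)$, uniformly in $\rho$. By uniform integrability,
$$
\mathbb E|\Gamma_\theta-\Gamma_{\theta'}|=\mathbb E|\widetilde\Gamma(G)-\widetilde\Gamma(G_\rho)|+o(1)
$$
uniformly in $\rho$.

Let $\Lambda_d$ be the distribution function of $\widetilde\Gamma(G)$. Applying the second inequality in (2) to each coordinate gives
$$
\mathbb P(\widetilde\Gamma(G)\le x,\ \widetilde\Gamma(G_\rho)\le x)\ge\Lambda_d(x)^2.
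$$
Consequently,
$$
\mathbb E|\widetilde\Gamma(G)-\widetilde\Gamma(G_\rho)|\le2\int\Lambda_d(1-\Lambda_d)\,dx,
$$
with equality at $\rho=0$. The right side converges to $2\int_0^\infty(e^{-y}-e^{-2y})\,dy/y=2\log2$. Finally, $2\varepsilon\log2\sim\alpha/\log_2d$. ∎

### B.5 Proof of Theorem 3

Write $q=q_t(R)$. Conditioning on $R$ gives
$$
\mathbb P(|g|>a\mid R|g|>t)=\frac{\mathbb E\min\{q,\Psi(a)\}}{\bar F(t)}. \tag{6}
$$

**Upper bound.** Split $F_G^W(t)$ according to whether $q_t(\|W\|)>1/m$. By Lemma 6, the first part has standard deviation at most $m^{-1/2}\mathbb E[\sqrt q;\,q>1/m]$. The mean absolute deviation of the other part is at most twice its mean. Hence
$$
\mathbb E|F_G^W(t)-\bar F(t)|\le2J(t),\qquad J(t):=\mathbb E\min\{q,\sqrt{q/m}\}.
$$
With $s_j=2^j/m$, every $q\in[0,1]$ satisfies
$$
\min\{q,\sqrt{q/m}\}\le\sqrt2\sum_{j\ge0:\,s_j\le1}2^{-j/2}\min\{q,s_j\}.
$$
Indeed, the term $j=0$ suffices if $q\le s_0$, and the term $j$ suffices if $s_j<q\le s_{j+1}$. When $\bar F(t)\ge p$, identity (6) therefore gives
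$$
\frac{J(t)}{\bar F(t)}\le\sqrt2\sum_{j\ge0}\min\{\omega,2^{-j/2}\}\le C\omega\log(e/\omega).
$$
Since $J$ is nonincreasing, the same bound holds for $\bar F(t)\ge p/e$ after multiplying $C$ by $e$. For $p'\ge p$ and $0<x\le1$, Markov's inequality and Lemma 7 give
$$
\mathbb P(|\ell_G(p')|>x)\le C\omega\log(e/\omega)/x.
$$
Integrate this over $[\omega,1]$, and use the bound $1$ on $[0,\omega]$.

**Lower bound.** Fix $t>0$ with $p'=\bar F(t)\ge p$. In dimension $d\ge m$, give $X$ a direction uniform on $\{\pm e_1,\dots,\pm e_d\}$, and give $Y$ a direction uniform on $\{\pm e_1,\dots,\pm e_m\}$. Let each radius have survival function $S$ and be independent of the direction. The tail ranks are $d$ and $m$. Moreover, $Y$ is the repair with onset $0$ of any generator with the same directions and an independent atomless radius.

As $d\to\infty$, for each $s>0$,
$$
F_G^X(s)=\frac1d\sum_{j\le d}S(s/|g_j|)\longrightarrow\bar F(s)
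$$
almost surely. Hence $t_G(p')\to t$, and $\ell_G(p')\to\log Z$, where
$$
Z=\frac1{mp'}\sum_{i\le m}S(t/|g_i|),\qquad\mathbb EZ=1.
$$
Since $\min\{1,|\log z|\}\ge(1-z)_+$, bounded convergence gives $\mathcal W_m(p)\ge\mathbb E(1-Z)_+$.

Fix $a\ge0$. Let $K$ count the indices $i\le m$ with $|g_i|>a$, and let $K'$ be the same count without $i=1$. For each integer $k\ge0$,
$$
\mathbf 1_{K\le k}=\mathbf 1_{K'\le k}-\mathbf 1_{K'=k}\mathbf 1_{|g_1|>a}.
$$
Exchangeability and independence now yield
$$
\begin{aligned}
\mathcal W_m(p)&\ge\mathbb E[(1-Z)\mathbf 1_{K\le k}]
=-\frac1{p'}\operatorname{Cov}\big(S(t/|g_1|),\mathbf 1_{K\le k}\big)\\
&=\mathbb P(K'=k)\,\big[\mathbb P(|g|>a\mid R|g|>t)-\Psi(a)\big].
\end{aligned} \tag{7}
$$
The bracket is nonnegative by (6).

Suppose $\sigma^2:=m\Psi(a)\ge1$. Since $\operatorname{Var}K'\le\sigma^2$, Chebyshev's inequality places mass at least $3/4$ on at most $4\sigma+1\le5\sigma$ integers. Some $k$ therefore has $\mathbb P(K'=k)\ge3/(20\sigma)$. Insert this in (7), use $\Psi(a)/\sigma\le m^{-1/2}$, and take the supremum over $a$ and $t$. ∎

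### B.6 Proof of Corollary 4

Given $R|g|>t$, the density of $|g|$ is $f_t(z)\propto e^{-z^2/2}S(t/z)$. Thus
$$
(\log f_t)'(z)=-z+\alpha(t/z)/z.
$$
For $\sigma>0$, put $z_\sigma=\sqrt{2\sigma\log m}$ and $t_\sigma=r_\sigma z_\sigma$. If $t\le t_\sigma$ and $z\ge z_\sigma$, the derivative is at most $z_\sigma-z$. If $t=t_\sigma$ and $z\le z_\sigma$, it is at least $z_\sigma-z$. Comparing $f_t$ with its translates gives, for $y\ge0$,
$$
\begin{aligned}
\mathbb P(|g|>z_\sigma+y\mid R|g|>t)&\le e^{-y^2/2}\qquad(t\le t_\sigma),\\
\mathbb P(|g|\le z_\sigma-y\mid R|g|>t_\sigma)&\le e^{-y^2/2}.
\end{aligned} \tag{8}
$$
The derivative bounds also give $e^{-z^2/2}S(t_\sigma/z)\le p_\sigma e^{-(z-z_\sigma)^2/2}$. Hence
$$
\Psi(z_\sigma)S(r_\sigma)\le\bar F(t_\sigma)\le2p_\sigma,\qquad \Psi(z_\sigma)=m^{-\sigma+o(1)}. \tag{9}
$$

*Case $\tau<1$.* Choose $\tau<\sigma<\sigma'<1$. For large $m$, (9) gives $\bar F(t_\sigma)<p_\tau$. Only thresholds $t\le t_\sigma$ therefore enter $\omega_m(p_\tau)$. Splitting its supremum at $a=z_{\sigma'}$ and using (8),
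$$
\omega_m(p_\tau)\le\max\big\{(m\Psi(z_{\sigma'}))^{-1/2},\ e^{-(z_{\sigma'}-z_\sigma)^2/2}\big\}\longrightarrow0.
$$
Theorem 3 concludes this case.

*Case $\tau>1$.* Choose $1<\sigma'<\sigma<\tau$. For large $m$, (9) gives $\bar F(t_\sigma)\ge p_\tau$. Apply (7) with $t=t_\sigma$, $a=z_{\sigma'}$ and $k=0$. We have $\mathbb P(K'=0)\ge1-m\Psi(a)\to1$, and the bracket tends to $1$ by (8). ∎

### B.7 Proof of Theorem 5

**(i) Upper bound.** Rescaling the generator does not change the angular matrices of its top fractions, so take $L=1$ when bounding them. Let $E=\{\|X_Q\|>r\}$ have probability $p'>0$. Put $\Sigma=\Sigma_{X_Q}(r)$ and $\sigma=\|\Sigma\|_F$.

The function $f=\|\Sigma^{1/2}\Phi(\zeta)\|$ is $\sqrt\sigma$-Lipschitz. Since $\operatorname{Cov}X_Q\preceq I$, $\|\mathbb EX_Q\|\le1$ and $\operatorname{tr}\Sigma=1$, we have $\mathbb Ef^2\le2$. Gaussian concentration gives
$$
\mathbb P(f>\sqrt2+y\mid E)\le\min\{1,e^{-y^2/(2\sigma)}/p'\}.
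$$
Integrating, $\mathbb E[f^2\mid E]\le4+4\sigma\log(e/p')$. Because $f\le\|X_Q\|$,
$$
\sigma^2=\mathbb E\left[\frac{f^2}{\|X_Q\|^2}\,\middle|\,E\right]\le\frac4N\mathbb E[f^2\mid E]+\mathbb P(\|X_Q\|<\sqrt N/2\mid E).
$$
The last term vanishes if $r\ge\sqrt N/2$. Otherwise $p'\ge1/2$, and the term is at most $2e^{-N/8}\le16/N$. Solving the resulting quadratic inequality gives
$$
\sigma\le\sqrt{32/N}+16\log(e/p')/N.
$$
For $p'\ge p/\sqrt N$, this is at most $22\,(N^{-1/2}+\log(1/p)/N)$. By (1), the same bound holds for the repaired law above $u$. Apply Theorem 1 with the rank $m'\le N$ defined by
$$
(m')^{-1/2}=\min\big\{1,\ 22\,(m^{-1/2}+N^{-1/2}+\log(1/p)/N)\big\}.
$$

**(ii) Lower bound.** Put $b^2=\min\{d,\log(1/p)\}$, and write $\zeta=(\zeta',\zeta_0)\in\mathbb R^{d-1}\times\mathbb R$. Let $[z]_b$ denote $z$ clipped to $[-b,b]$. Define
$$
U=\frac{\zeta'}{\max\{\|\zeta'\|,\sqrt d/2\}},\qquad 
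\varphi(z)=1+\frac{|z|}{(1+|z|)\sqrt d},\qquad
\Phi(\zeta)=\varphi(\zeta_0)\big(\sqrt d\,U,\ \|U\|\,[\zeta_0]_b\big).
$$
The vector in parentheses is $O(1)$-Lipschitz and has norm at most $\sqrt{2d}$. The factor $\varphi$ is $d^{-1/2}$-Lipschitz and at most $2$. Thus $\Phi$ has a universal Lipschitz bound. Its output is centered, and its radius is atomless with median of order $\sqrt d$. Hence $N\asymp d$.

The event $E=\{\|X_Q\|>\varphi(b)\sqrt{d+b^2}\}$ forces $|\zeta_0|>b$. It occurs whenever $|\zeta_0|>b$ and $\|U\|=1$. For large $d$, therefore,
$$
\mathbb P(E)\ge\Psi(b)/2\ge c\sqrt{p/d}.
$$
On $E$, the direction is
$$
\Big(\sqrt{1-s}\,\frac{\zeta'}{\|\zeta'\|},\ \sqrt s\,\operatorname{sign}\zeta_0\Big),\qquad s=\frac{b^2}{d+b^2}\ge\frac1{2\sqrt d}.
$$
Given $E$, this direction is independent of the radius, which depends only on $(\|\zeta'\|,|\zeta_0|)$. Call its law $H_Q$.

For unit $v$ and $t\ge1$, the target has $F_v^X(t)=\mu_dt^{-\alpha}$, where $\mu_d\ge c_\alpha d^{-\alpha/2}$. Since $p\le e^{-\sqrt d}$, for large $d$ we have
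$$
S(t_v(p))=p/\mu_d\le\mathbb P(E).
$$
By (1), every repaired sample exceeding $t_v(p)$ comes from $E$, up to a null set. The repaired radius is exactly Pareto, so $\ell_G(p)$ equals the variable $\ell_*$ of Section B.4.

Finally, $\Sigma_P=I/d$, $\|\Sigma_Q\|_F\le s+(d-1)^{-1/2}$ and $\|\Sigma_Q-\Sigma_P\|_F\ge s-1/d$. Inequality (5) gives
$$
\mathcal E(p)\ge c_\alpha s\ge\tfrac12c_\alpha\min\{1,\log(1/p)/d\}.\qquad∎
$$
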